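# Limit laws for the distance from a bundle of estimated integral curves to a region

Claude

*Autonomous unpublished manuscript*

**Abstract:** A $C^2$ vector field in $\mathbb R^d$ is observed with noise at $n$ uniformly distributed points, and its integral curves are estimated by the kernel method. We extend the limit theorem of Koltchinskii and Sakhanenko for the shortest distance to a target from one initial point to a compact $k$-dimensional manifold of initial points without boundary. We assume that the curves form an embedded bundle, that the noise has more than $2+k/2$ moments, that the bandwidth is of order $n^{-1/(d+3)}$, and that the distance is smooth near the points of closest approach, which occur at interior times. If these points are nondegenerate, the error multiplied by $n^{2/(d+3)}$ converges to a minimum of stationary Gaussian fields plus paraboloids. If some point is degenerate across the curves but none is degenerate along them, and the noise covariance and the gradient of the distance are nondegenerate, this normalized error diverges. We find its asymptotic distribution for every type of such degeneracy. Under a further power law condition the limit is Gumbel and, for Gaussian noise, the local minimax rate is $(\log n/n)^{2/(d+3)}$.

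*Keywords and phrases:* integral curves, kernel estimators, strong approximation, extremes of Gaussian fields, diffusion tensor imaging.

*AMS subject classifications:* Primary 62G20, 60G70; secondary 62G08, 60F17.

---

Let $G\subset\mathbb R^d$, $d\ge2$, be a bounded open set and let $v$ be an unknown vector field. The data are the pairs $(X_i,V_i)$, where
$$V_i=v(X_i)+\zeta_i,\qquad i=1,\dots,n .$$
Let $x(t,a)$ solve $\partial_tx=v(x)$, $x(0,a)=a$. Its estimator $\hat X_n(t,a)$ solves the same problem for the field
$$\hat V_n(y)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{y-X_i}h\Big)V_i ,\qquad h=h_n .$$

In diffusion tensor imaging the curves model neural fibers. Tracking usually starts from a whole set $A$ of initial points, or *seeds*, and one asks how close the fibers come to a region $\Gamma$. Put $\Theta=[0,T]\times A$ and write $\theta=(t,a)$. The object of interest is then the distance from $\Gamma$ to the *bundle* $B=x(\Theta)$. It is estimated by the distance from $\Gamma$ to $\hat B_n=\hat X_n(\Theta)$.

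For one seed, Koltchinskii, Sakhanenko and Cai [6] proved a functional central limit theorem, and Koltchinskii and Sakhanenko [5] proved limit theorems for the distance. Recently, Oh and Sakhanenko [10] obtained joint limits and contact tests for a fixed finite family of curves. Confidence regions for one curve were constructed by Chang, Hu and Mostajeran [4] on manifolds and by Arias-Castro and Qiao [1] for density gradients. Qiao and Polonik [12] bounded the error uniformly over initial points for an eigenvector field that arises in filament estimation.

These results do not give the law of the distance for a continuum of seeds. Curves whose seeds are much more than $h$ apart are estimated from disjoint parts of the data, so the normalized error has no continuous limit on $\Theta$. Moreover, moving a seed by $h$ from its best position changes the distance by about $h^2$, which is the size of the estimation error at the optimal bandwidth. Neighboring curves therefore compete, and the limit law changes.

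We use the following assumptions.

**(A1)** $G$ has Lebesgue measure 1 and the $X_i$ are i.i.d. uniform in $G$. The $\zeta_i$ are i.i.d., independent of the $X_i$, with mean zero and covariance $\Sigma$.

**(A2)** $v\in C^2(\mathbb R^d;\mathbb R^d)$ has compact support in $G$.

**(A3)** $K\in C^2$ has compact support, $\int K=1$ and $\int zK(z)\,dz=0$.

**(A4)** $A\subset G$ is compact and can be covered by $Cr^{-k}$ balls of radius $r$ for every $r\le1$. Also $\mathbb E|\zeta_1|^p<\infty$ for some $p>2+k/2$.

**(A5)** For some $\gamma>0$, $|x(\theta)-x(\theta')|\ge\gamma|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.

**(A6)** $nh^{d+3}\to\beta\in(0,\infty)$.

**(A7)** $A$ is a compact $k$-dimensional $C^2$ submanifold without boundary (a finite set if $k=0$).

For a single seed, (A5) is the corresponding condition of [5], and (A4) requires $p>2$ instead of $p=4$.

Vectors are columns and $*$ denotes transposition. Set
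$$\varepsilon=(nh^{d-1})^{-1/2},\qquad L=\log(1/h),\qquad S(y)=\Sigma+v(y)v(y)^* .$$
Under (A6), $h^2/\varepsilon\to\sqrt\beta$. Let $U(t,s,a)$ solve $\partial_tU=v'(x(t,a))U$, $U(s,s,a)=I$, and put
$$\psi(e,w)=\int_{\mathbb R}\int_{\mathbb R^d}K(z)K(z+re+w)\,dz\,dr .$$
For $a\in A$, let $\xi_a(t,u)$, $t\in[0,T]$, $u\in\mathbb R^d$, be independent continuous Gaussian fields. The mean of $\xi_a(t,u)$ is
$$\frac{\sqrt\beta}2\int_0^tU(t,s,a)\int K(z)\,v''(x(s,a))(z,z)\,dz\,ds ,$$
and the covariance of $\xi_a(t,u)$ and $\xi_a(t',u')$ is
$$\int_0^{t\wedge t'}\psi\big(v(x(s,a)),\,U(s,0,a)(u'-u)\big)\,U(t,s,a)S(x(s,a))U(t',s,a)^*\,ds. \tag{1}$$
The field $\xi_a$ is stationary in $u$, and $\xi_a(\cdot,0)$ is the limit process of [6].

Let $\varphi:\mathbb R^d\to\mathbb R$ be the distance to $\Gamma$, its square, a signed distance, or any other continuous function. Define
$$F(\theta)=\varphi(x(\theta)),\qquad D=\min_\Theta F,\qquad M=\{\theta:F(\theta)=D\},\qquad \mu_n=\min_\Theta\varphi(\hat X_n(\theta))-D .$$
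The result to be extended is the following.

**Theorem 1** (Koltchinskii and Sakhanenko [5]). *Let $A=\{a\}$. Assume (A1–6), $p=4$, $K\ge0$, $\varphi\in C^1$ and $M\subset(0,T)\times A$. Then*
$$\varepsilon^{-1}\mu_n\to^d\min_{\theta\in M}\varphi'(x(\theta))^*\xi_a(t,0).$$
*If $\varphi\in C^2$, and $\varphi'=0$ and $\varphi''(v,v)>0$ on $x(M)$, then*
$$\varepsilon^{-2}\mu_n\to^d\tfrac12\min_{\theta\in M}\ \min_{w\in\mathbb Rv(x(\theta))}\varphi''(x(\theta))\big(\xi_a(t,0)+w,\ \xi_a(t,0)+w\big).$$

For a general $A$ we replace the functional central limit theorem by a coupling. Let $W$ be a centered Gaussian random measure with values in $\mathbb R^d$, independent on disjoint sets, with $\operatorname{Cov}W(E)=\int_ES(y)\,dy$. Define
$$H_\theta(y)=\frac1h\int_0^tU(t,s,a)K\Big(\frac{x(s,a)-y}h\Big)ds,\qquad Z_n(\theta)=h^{-(d-1)/2}\int H_\theta\,dW,$$
$$b_n(\theta)=\frac1\varepsilon\int_0^tU(t,s,a)(\mathbb E\hat V_n-v)(x(s,a))\,ds,\qquad Y_n=b_n+Z_n .$$

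**Theorem 2.** *Assume (A1–5) and $c_0\le nh^{d+3}\le C_0\log n$ for some $c_0,C_0>0$. For each $n$, the data and $W$ can be defined on one probability space so that, for some $c>0$,*
$$\sup_\Theta|\hat X_n-x-\varepsilon Y_n|=O_{\mathbb P}(\varepsilon h^c),\qquad \sup_\Theta|Y_n|=O_{\mathbb P}(\sqrt L).$$
*Consequently, uniformly over all nonempty closed sets $\Gamma$,*
$$\operatorname{dist}(\hat B_n,\Gamma)=\min_\Theta\operatorname{dist}(x(\theta)+\varepsilon Y_n(\theta),\Gamma)+O_{\mathbb P}(\varepsilon h^c).$$

To obtain explicit limits we add:

**(A8)** $\varphi$ is locally Lipschitz, it is $C^2$ near $x(M)$, and $M\subset(0,T)\times A$.

Call $\theta\in M$ *nondegenerate* if the Hessian $F''(\theta)$ on the manifold $(0,T)\times A$ is positive definite. When $\partial_t^2F(\theta)>0$, put
$$Q_\theta(u)=\min_{s\in\mathbb R}F''(\theta)\big((s,u),(s,u)\big),\qquad u\in T_aA .$$

Suppose that $\partial_t^2F>0$ on $M$. Let $R$ be the set of points in a small fixed neighborhood of $M$ at which $\partial_tF=0$. Locally $R$ is the graph of a $C^1$ function $t=\tau(a)$, and we give it the Riemannian metric and the volume $da$ of $A$. The function $g=F-D$ is nonnegative on $R$ and is $C^2$ in the coordinate $a$. Its Hessian at $\theta\in M$ is $Q_\theta$.

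Suppose also that $\Sigma>0$ and $\varphi'\ne0$ on $x(M)$. For $\theta\in R$, let $c_\theta(u)$, $u\in T_aA$, be the covariance function of the stationary field $u\mapsto\varphi'(x(\theta))^*\xi_a(t,u)$. Put
$$\sigma^2(\theta)=c_\theta(0),\qquad \Lambda_\theta=-c_\theta''(0)/c_\theta(0).$$
We show below that both are positive. Finally, let $\Psi_k(\ell)=(2\pi)^{-1/2}\int_\ell^\infty|s|^ke^{-s^2/2}ds$ and
$$\ell_n(\theta,\lambda)=\frac{\lambda+g(\theta)/\varepsilon+\varphi'(x(\theta))^*b_n(\theta)}{\sigma(\theta)},\qquad I_n(\lambda)=\frac1{(2\pi)^{k/2}h^k}\int_R\sqrt{\det\Lambda_\theta}\ \Psi_k(\ell_n(\theta,\lambda))\,da .$$

The main result is as follows.

**Theorem 3.** *Assume (A1–8).*

*(i) If all points of $M$ are nondegenerate, then*
$$\varepsilon^{-1}\mu_n\to^d\min_{\theta\in M}\ \min_{u\in T_aA}\Big[\frac{\sqrt\beta}2Q_\theta(u)+\varphi'(x(\theta))^*\xi_a(t,u)\Big].$$
*For $k=0$ this holds, with $Q_\theta=0$, for every $\varphi\in C^1$ and without any condition on $M$.*

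*(ii) If all points of $M$ are nondegenerate and $\varphi'=0$ on $x(M)$, then*
$$\varepsilon^{-2}\mu_n\to^d\tfrac12\min_{\theta\in M}\ \min_{w\in\mathcal T_\theta}\varphi''(x(\theta))\big(\xi_a(t,0)+w,\ \xi_a(t,0)+w\big),$$
*where $\mathcal T_\theta$ is the tangent space of $B$ at $x(\theta)$.*

*(iii) Suppose that $\Sigma>0$, that $\varphi'\neq0$ on $x(M)$, that $\partial_t^2F>0$ on $M$, and that some point of $M$ is degenerate. Then $\varepsilon^{-1}\mu_n\to-\infty$ in probability, and*
$$\sup_{\lambda\in\mathbb R}\Big|\mathbb P\{-\varepsilon^{-1}\mu_n\le\lambda\}-e^{-I_n(\lambda)}\Big|\to0 .$$

*(iv) In the setting of (iii), suppose that there is $\kappa\in(0,k]$ such that, for every sufficiently small neighborhood $O\subset R$ of any point of $M$,*
$$\operatorname{vol}\{\theta\in O:g(\theta)\le s\}=s^{(k-\kappa)/2+o(1)},\qquad s\to0. \tag{2}$$
*Let $\sigma_*=\max_M\sigma$ and let $\lambda_n$ solve $I_n(\lambda_n)=1$. Then $\lambda_n\sim\sigma_*\sqrt{2\kappa L}$ and*
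$$\mathbb P\big\{\sigma_*^{-2}\lambda_n(-\varepsilon^{-1}\mu_n-\lambda_n)\le s\big\}\to\exp(-e^{-s}),\qquad s\in\mathbb R .$$

For one seed, (i) and (ii) give Theorem 1. When $\Sigma>0$, $\varphi'\ne0$ on $x(M)$ and $\partial_t^2F>0$ on $M$, parts (i) and (iii) cover all cases. In particular, $\mu_n=O_{\mathbb P}(n^{-2/(d+3)})$ then holds if and only if every minimum is nondegenerate. Part (iii) needs no further structure of $M$: it may be a Cantor set, and $g$ may be infinitely flat. Condition (2) holds with $\kappa=m$ if $M$ is a manifold of dimension $m\geq1$ on which $Q_\theta$ has rank $k-m$. It holds with $\kappa=k(1-2/q)$ if $M$ is one point and $g\asymp|a-a_0|^q$, $q>2$. For configurations outside Theorem 3 we claim only the approximation of Theorem 2.

Here are some applications.

- **A point on the bundle.** Let $\Gamma=\{x(t,a)\}$ with $0<t<T$. By (ii), $\varepsilon^{-2}\operatorname{dist}^2(\hat B_n,\Gamma)\to^d|\Pi\xi_a(t,0)|^2$. Here $\Pi$ projects onto the normal space of $B$, which has dimension $d-1-k$.

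- **Tangential contact.** Let $\Gamma$ be the closure of a domain with $C^2$ boundary, and suppose that $B$ touches $\Gamma$ at interior times without entering the domain. Take for $\varphi$ the signed distance, so that $\operatorname{dist}(\hat B_n,\Gamma)=\max(\mu_n,0)$. In case (i), $\varepsilon^{-1}\operatorname{dist}(\hat B_n,\Gamma)$ converges to the positive part of the limit given there. In case (iii), $\hat B_n$ meets $\Gamma$ with probability tending to one.

  For one curve touching a sphere from outside at one point, the normalized squared distance thus tends to $\max(N,0)^2$ with $N$ normal. This corrects the last assertion of [5, Theorem 2], which gives $N^2$ and was omitted from Theorem 1 above. The reason is that an estimated curve displaced inward crosses the sphere.

- **A patch of seeds.** Let the seeds fill a compact $C^2$ hypersurface $P$ with boundary, for which (A1–6) hold. Suppose that the distance from its bundle to $\Gamma$ is positive and is not attained at $t=0$ or $t=T$. By (A5) and (7) below, both $v$ and, with probability tending to one, $\hat V_n$ are transversal to $P$. Both flows are then open maps on $(0,T)\times(P\setminus\partial P)$. A positive distance to $\Gamma$ has no local minimum in $\mathbb R^d$, so both minima are attained over $\partial P$. The problem reduces to $A=\partial P$, with $k=d-2$.

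- **A cylinder.** Let $d=3$, $\Sigma=I$, let $K$ be radial, and let $v=(1,0,0)^*$ near $B$. Let $A$ be the circle of radius $r_0$ about the origin in the plane $y_1=0$. Let $\varphi$ be the distance to the point $(\tau,r_1,0)^*$, where $0<\tau<T$ and $0\le r_1<r_0$. If $r_1>0$, part (i) applies with $Q(u)=r_1u^2/(r_0(r_0-r_1))$. If $r_1=0$, part (iv) applies with $\kappa=1$. In that case $\sigma$ and $\Lambda$ are constant, and
$$I_n(\lambda)=\frac{r_0\sqrt\Lambda}h\,e^{-\lambda^2/2\sigma^2}\quad(\lambda>0),\qquad \lambda_n=\sigma\sqrt{2\log(r_0\sqrt\Lambda/h)} .$$

For one curve the rate $n^{-2/(d+3)}$ is minimax (Sakhanenko [15]). In case (iv), every estimator loses a logarithmic factor. Let $\mathcal F_\delta$ be the class of fields $\tilde v$ satisfying (A2) and $\|\tilde v-v\|_{C^2}\le\delta$, and let $D(\tilde v)$ be the corresponding value of $D$.

**Theorem 4.** *Let the noise be Gaussian, and let the assumptions of Theorem 3(iv) other than (A6) hold. Put $r_n=(\log n/n)^{1/(d+3)}$. For every sufficiently small $\delta>0$ there is $c>0$ such that*
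$$\liminf_{n\to\infty}\ \inf_{\tilde D_n}\ \sup_{\tilde v\in\mathcal F_\delta}\mathbb P_{\tilde v}\{|\tilde D_n-D(\tilde v)|>cr_n^2\}\ge\tfrac12 ,$$
*where the infimum is over all estimators. The plug-in estimator with $h=r_n$ has error $O_{\mathbb P}(r_n^2)$ uniformly over $\mathcal F_\delta$.*

Several ideas in the proofs are classical. Coupling followed by Gaussian extreme value theory goes back to Bickel and Rosenblatt [3]. A stationary process added to a deterministic trend at a critical bandwidth appears in Mammen, Marron and Fisher [9]. For extremes of locally stationary fields see Piterbarg [11], and for growing manifolds see Qiao and Polonik [13]. Because our barrier is an essentially arbitrary $C^2$ function, we prove (iii) directly, using Berman's method of sojourns [2]. The logarithm in Theorem 4 has the same origin as in the estimation of the maximum of a signal (Lepski [8]).

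Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. A quantity is *negligible* if it is $O_{\mathbb P}(h^c)$ for some $c>0$, uniformly in its arguments. We use three standard inequalities.

- Rosenthal's inequality [14]: for independent centered vectors and $q\ge2$,
$$\mathbb E\Big|\sum\Delta_j\Big|^q\le C_q\Big[\Big(\sum\mathbb E|\Delta_j|^2\Big)^{q/2}+\sum\mathbb E|\Delta_j|^q\Big].$$
- Dudley's bound [7]: the expected supremum of a centered Gaussian field is at most $C\int_0^\infty\sqrt{\log N(r)}\,dr$, where $N(r)$ is its $L^2$ covering number.
- Borell's inequality [7]: this supremum exceeds its mean by $z$ with probability at most $e^{-z^2/2\bar\sigma^2}$, where $\bar\sigma^2$ is the largest variance.

***Proof of Theorem 2.*** Note that $\varepsilon\le Ch^2$ and $h^2\le C\varepsilon\sqrt L$. The flow $x$ is $C^2$ and $U$ is $C^1$. By (A5), $v\neq0$ on $B$, so $B$ is a compact subset of $G$.

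*The Gaussian field.* By (A5), a curve spends time at most $Ch$ in a ball of radius $O(h)$. Hence $H_\theta(y)$ is bounded and is $(C/h)$-Lipschitz in $y$ and in $\theta$. It vanishes outside a tube of radius $Ch$ and volume $Ch^{d-1}$ about the curve with seed $a$. In particular, the restrictions of $Z_n$ to two sets of seeds at distance more than $C_1h$ are independent, for a suitable $C_1$.

A change of variables shows that $\mathbb EZ_n(t,a)Z_n(t',a')^*$ equals
$$\int_0^t\!\int_{-s/h}^{(t'-s)/h}\!\!\int U(t,s,a)S(x(s,a)-hz)U(t',s+hr,a')^*K(z)K\Big(z+\frac{x(s+hr,a')-x(s,a)}h\Big)dz\,dr\,ds. \tag{3}$$
By (A5), only bounded values of $r$ contribute. The same computation over $[t,t']$, together with the Lipschitz bound in $a$, gives
$$\mathbb E|Z_n(\theta)|^2\le C,\qquad \mathbb E|Z_n(\theta)-Z_n(\theta')|^2\le C\min\Big(|t-t'|,\frac{|t-t'|^2}h\Big)+C\frac{|a-a'|^2}{h^2}. \tag{4}$$
Dudley's bound yields $\sup|Z_n|=O_{\mathbb P}(\sqrt L)$. Also $|b_n|\le Ch^2/\varepsilon\le C\sqrt L$. This proves the second assertion.

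*Truncation.* Fix $\delta\in(0,1)$ with $2p-4-k-\delta p>\delta$. Let $B^+$ be the $Ch$-neighborhood of $B$, with $C$ large. Its volume is $O(h^{d-1-k})$. The expected number of $i$ with $X_i\in B^+$ and $|\zeta_i|>h^\delta/\varepsilon$ is at most
$$Cnh^{d-1-k}(\varepsilon h^{-\delta})^p=C\varepsilon^{p-2}h^{-k-\delta p}\le Ch^\delta .$$
We may therefore replace $\zeta_i$ by $\bar\zeta_i=\zeta_i1\{|\zeta_i|\le h^\delta/\varepsilon\}$, and $V_i$ by $\bar V_i=v(X_i)+\bar\zeta_i$, when working within distance $h$ of $B$. The moment condition also gives
$$|\mathbb E\bar\zeta_i|\le C\varepsilon h^\delta,\qquad \mathbb E\bar\zeta_i\bar\zeta_i^*=\Sigma+O(h^\delta). \tag{5}$$

We shall repeatedly use the following observation. Let $\Delta_j$ be independent and centered, and let them depend on a parameter in a bounded Euclidean set. Suppose that their sum has Lipschitz constant $O_{\mathbb P}(h^{-C})$ and that
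$$\sum\mathbb E|\Delta_j|^2\le Ch^c,\qquad\sum\mathbb E|\Delta_j|^q\le C_qh^{cq}\quad(q\ge4). \tag{6}$$
Then the sum is negligible. This follows from Rosenthal's inequality with $q$ large and a union bound over a net of polynomial size. The second condition in (6) follows from the first, with a smaller $c$, if $|\Delta_j|\le Ch^\delta$. In each application the Lipschitz condition follows from (A3).

The summands of $\hat V_n'$ are bounded by $C\varepsilon h^{\delta-2}\le Ch^\delta$, their total variance is at most $C/(nh^{d+2})\le Ch$, and the bias is $O(h)$. The bounds for $\hat V_n$ are smaller. Hence
$$\omega_n=\sup_{\operatorname{dist}(y,B)\le h}\big(|\hat V_n-v|+|\hat V_n'-v'|\big)(y)\quad\text{is negligible}. \tag{7}$$

*Coupling of the linear term.* Put $E_n^0(\theta)=\int_0^tU(t,s,a)(\hat V_n-v)(x(s,a))\,ds$. By (5), up to a negligible term,
$$E_n^0/\varepsilon-b_n=\varepsilon\sum_{i\le n}\big(H_\theta(X_i)\bar V_i-\mathbb EH_\theta(X_i)\bar V_i\big). \tag{8}$$
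Cover the supports of all $H_\theta$ by disjoint grid cubes $G_j\subset B^+$ of volume $h^{d+1}$, with centers $y_j$. Replace $H_\theta$ by $H_\theta(y_j)$ on $G_j$. This changes $H_\theta$ by $O(h^{1/d})$ on a set of volume $O(h^{d-1})$. The resulting changes in (8) and in $Z_n$ have variance $O(h^{2/d})$. They are negligible, by (6) and by Dudley's bound respectively.

Next replace the number of observations by an independent Poisson variable $N$ with mean $n$, keeping the centering. With probability tending to one, $|N-n|\le\sqrt n\,h^{-1/4}$. Given such an $N$, the sum of the added or removed terms has mean $O(h^{(d-1)/2-1/4})$ and variance $O(n^{-1/2}h^{-1/4})$. By (6) it is negligible.

Put $n_0=nh^{d+1}=h^2/\varepsilon^2$. Up to negligible terms, (8) and $Z_n$ now equal $h\sum_jH_\theta(y_j)\eta_j$ and $h\sum_jH_\theta(y_j)\eta_j^\circ$, where
$$\eta_j=n_0^{-1/2}\Big(\sum_{i\le N}\bar V_i1_{G_j}(X_i)-n\,\mathbb E\bar V_11_{G_j}(X_1)\Big),\qquad\eta_j^\circ=h^{-(d+1)/2}W(G_j).$$
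For each $\theta$, at most $Ch^{-2}$ terms are nonzero. The $\eta_j$ are independent centered compound Poisson vectors. Rosenthal's inequality and infinite divisibility give
$$\mathbb E|\eta_j|^p\le C,\qquad \mathbb E|\eta_j|^q\le C_qh^{(\delta-1)(q-2)}\quad(q\geq2).$$

Let $p_0=\min(p,3)$. By (5), the exponent of the characteristic function of $\eta_j$ at $w$ differs from that of $\eta_j^\circ$ by $O(h^\delta|w|^2+n_0^{1-p_0/2}|w|^{p_0})$. The characteristic functions therefore differ by at most $Ch^c(1+|w|^3)$. Add to each vector an independent $\mathcal N(0,r^2I)$ vector, with $r=h^{c/(2d+5)}$. By Fourier inversion the densities then differ by at most $Ch^cr^{-d-3}$. Integrating over the ball of radius $1/r$, and using Chebyshev's inequality outside it, bounds the total variation distance by $Cr^2$.

We can thus couple $\eta_j$ and $\eta_j^\circ$, independently over $j$, so that $\mathbb P\{|\eta_j-\eta_j^\circ|>\sqrt r\}\le Cr$. We then generate $W$ conditionally on the $\eta_j^\circ$. Hölder's inequality gives $\mathbb E|\eta_j-\eta_j^\circ|^2\le Ch^{c}$ with a new $c$. The vectors $\Delta_j=hH_\theta(y_j)(\eta_j-\eta_j^\circ)$ satisfy
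$$\sum\mathbb E|\Delta_j|^2\le Ch^c,\qquad\sum\mathbb E|\Delta_j|^q\le C_qh^{\delta(q-2)} .$$
By (6), $E_n^0/\varepsilon-Y_n$ is negligible.

*Linearization.* Let $E_n=\hat X_n-x$. As long as $|E_n|\le h$,
$$\partial_tE_n=v'(x)E_n+(\hat V_n-v)(x)+\varrho,\qquad|\varrho|\le(\omega_n+Ch)|E_n| .$$
By variation of constants, $\sup|E_n-E_n^0|\le C(\omega_n+h)\sup|E_n|$ up to the first time at which $|E_n|=h$. Since $\sup|E_n^0|=O_{\mathbb P}(\varepsilon\sqrt L)=o_{\mathbb P}(h)$, with probability tending to one this time is not reached for any seed. Thus $(E_n-E_n^0)/\varepsilon$ is negligible, which proves the first assertion. The last one holds because distance functions are 1-Lipschitz.

All constants depend on $v$ only through $\gamma$, a bound on $\|v\|_{C^2}$ and a lower bound on $\operatorname{dist}(B,\partial G)$. □

***Proof of Theorem 3.*** Under (A6), $b_n$ converges uniformly to the mean of $\xi_a$. It is $O(1)$-Lipschitz in $t$. It is $o(1/h)$-Lipschitz in $a$, because $\mathbb E\hat V_n'-v'=o(h)$ uniformly. Together with (4) and Dudley's bound, this shows that for every $c>0$,
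$$Y_n(\theta)-Y_n(\theta')\ \text{ is negligible on }\ \{|t-t'|+|a-a'|/h\le h^c\}. \tag{9}$$

Near $a_0\in A$ use a chart $a(w)=a_0+w+O(|w|^2)$, $w\in T_{a_0}A$. By dominated convergence in (3) and tightness from (4), the fields $Y_n(t,a(hu))$ converge weakly to $\xi_{a_0}(t,u)$ for the topology of uniform convergence on compact sets. The convergence is joint for finitely many $a_0$.

Let $k=0$ and $\varphi\in C^1$. Then
$$\mu_n/\varepsilon=\min_\Theta\big[(F-D)/\varepsilon+\varphi'(x)^*Y_n\big]+o_{\mathbb P}(1).$$
Along a uniformly convergent sequence of paths $Y_n$, the minimizers approach $M$ and the minimum tends to the minimum over $M$ of the limit of the second term. Skorokhod's representation gives the last assertion of (i).

In the remaining cases $\partial_t^2F>0$ on $M$. By Theorem 2, a minimizer $(\hat t,\hat a)$ of $\varphi(\hat X_n)$ satisfies $F(\hat t,\hat a)-D=O_{\mathbb P}(\varepsilon\sqrt L)$, so it approaches $M$. Near $M$, Taylor's formula shows that $(\varphi(\hat X_n)-F)/\varepsilon-\varphi'(x)^*Y_n$ is negligible, and
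$$F(t,a)-F(\tau(a),a)\ge c(t-\tau(a))^2 .$$
Hence $|\hat t-\tau(\hat a)|\le hL$ with probability tending to one. Replacing $\hat t$ by $\tau(\hat a)$ does not increase $F$, and by (9) it changes $\varphi'(x)^*Y_n$ negligibly. Therefore
$$\mu_n/\varepsilon=\min_{R_n}\big[g/\varepsilon+\varphi'(x)^*Y_n\big]+\text{a negligible term},\qquad R_n=\{\theta\in R:g\le\varepsilon L\}. \tag{10}$$
The sets $R_n$ are compact for large $n$ and shrink to $M$.

*Part (i).* The set $M$ is finite. Near $\theta_0\in M$, parametrize $R$ by $\theta(u)=(\tau(a(hu)),a(hu))$. Then $g(\theta(u))/\varepsilon\ge c|u|^2$, and $g(\theta(u))/\varepsilon\to\frac{\sqrt\beta}2Q_{\theta_0}(u)$ locally uniformly. By (4),
$$\mathbb E\sup_{|u|\le r}|Y_n(\theta(u))|\le Cr,\qquad r\ge1 .$$
Apply Markov's inequality on the shells $2^jr\le|u|\le2^{j+1}r$. Outside an event of probability $O(1/r)$, the function in (10) exceeds $c|u|^2/2$ for all $|u|\ge r$. The same holds for the limit field, while the values at $u=0$ are tight. Weak convergence on $\{|u|\le r\}$, followed by $r\to\infty$, proves (i).

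*Part (ii).* Near $\theta_0\in M$ we have $|\varphi'(x(\theta))|\le C|\theta-\theta_0|$. Hence
$$\varphi(\hat X_n(\theta))-D\ge c|\theta-\theta_0|^2-C|E_n(\theta)|^2,$$
and the left side is $O_{\mathbb P}(\varepsilon^2)$ at $\theta_0$. A minimizer over a small neighborhood of $\theta_0$ is thus within $O_{\mathbb P}(\varepsilon\sqrt L)$ of $\theta_0$. On $\{|\theta-\theta_0|\le\varepsilon L\}$, Theorem 2 and (9) give $E_n(\theta)/\varepsilon=Y_n(\theta_0)+o_{\mathbb P}(1)$. The same inequality now places the minimizer within $O_{\mathbb P}(\varepsilon)$ of $\theta_0$.

In that range, $\hat X_n(\theta)=x(\theta_0)+\varepsilon(w+Y_n(\theta_0)+o_{\mathbb P}(1))$, where $w$ runs over bounded subsets of $\mathcal T_{\theta_0}$. By nondegeneracy, $\varphi''(x(\theta_0))$ is positive definite on $\mathcal T_{\theta_0}$. A second order expansion of $\varphi$ gives (ii).

*Part (iii).* Here $k\ge1$. Let $\rho$ be the Riemannian distance on $R$ divided by $h$, and let $d\nu=h^{-k}da$. Write $\Psi=\Psi_0$. Let $\sigma_n^2(\theta)$ be the variance of $\varphi'(x(\theta))^*Z_n(\theta)$, and put
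$$\eta(\theta)=-\varphi'(x(\theta))^*Z_n(\theta)/\sigma_n(\theta),\qquad\Delta(\theta,\theta')=\mathbb E(\eta(\theta)-\eta(\theta'))^2 .$$

*Step 1: covariances.* For $e\ne0$, let $K_e$ be the function on $e^\perp$ obtained by integrating $K$ along lines parallel to $e$. Let $w^\perp$ be the projection of $w$ onto $e^\perp$. Then
$$\psi(e,w)=|e|^{-1}\int_{e^\perp}K_e(z)K_e(z+w^\perp)\,dz .$$
The function $K_e$ is nonzero and has compact support. So if $w^\perp\ne0$, then $|\psi(e,w)|<\psi(e,0)$, and the second derivative of $\psi(e,\cdot)$ at zero in direction $w$ is negative. By (A5), $U(s,0,a)u$ is not parallel to $v(x(s,a))$ for $0\ne u\in T_aA$. Formula (1) now shows that $\sigma$ is Lipschitz, $\Lambda$ is continuous, and both are uniformly positive on $R$. By (3), $\sigma_n=\sigma+O(h)$.

We claim that, near $M$,
$$\Delta\le C\rho^2,\qquad\Delta=\Lambda_\theta(u,u)+o(\rho^2)+O(h^2),\qquad\Delta\ge c\min(\rho,1)^2\ \text{ if }\rho\ge h^{1/2}. \tag{11}$$
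In the middle relation, $u$ is the projection of $(a'-a)/h$ onto $T_aA$, and the $o$-term is uniform as $n\to\infty$ and $\rho\to0$.

The first bound follows from (4), since $|t-t'|\le Ch\rho$. For the second, the changes in $t$, $U$ and $\varphi'$ contribute $O(h^{1/2}\rho)$ to the $L^2$ norm of the increment. The change in the kernel is
$$K'\Big(\frac{x(s,a)-y}h\Big)^*U(s,0,a)u+O(\rho^2).$$
Computation (3) with this derivative in place of $K$ gives the variance $-c_\theta''(0)(u,u)+o(\rho^2)$. Normalizing by $\sigma_n$ adds $O((\sigma_n(\theta)-\sigma_n(\theta'))^2)=O(h^2)$.

This also proves the third bound for small $\rho$. Now take a sequence of pairs with $\rho$ bounded away from zero. If $|a-a'|>C_1h$, then $\Delta=2$. Otherwise a subsequence converges to $(t,a)$, $(t',a)$, with a limiting normalized displacement $u$, and either $t\ne t'$ or $u\ne0$. The covariance converges to the one given by (1). The limiting correlation is less than one. For $t=t'$ this follows from the strict inequality for $\psi$. For $t<t'$ it follows from the Cauchy–Schwarz inequality, because the interval $(t,t')$ contributes a positive amount to only one of the two variances. This proves (11).

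We also need a small ball estimate. Let $\bar\ell$ be large, let $0<r,\delta\le1$, and let $O$ be the $\rho$-ball of radius $r/\bar\ell$ about $\theta$. Then
$$\mathbb P\{\sup_O\eta>\bar\ell\}\le C\Psi(\bar\ell),\qquad\mathbb P\{\sup_O\eta>\bar\ell,\ \eta(\theta)\le\bar\ell-\delta/\bar\ell\}\le C\Psi(\bar\ell)e^{-c\delta^2/r^2}. \tag{12}$$
To see this, regress $\eta$ on $\eta(\theta)$. This gives $\sup_O\eta\le\eta(\theta)^++rZ/\bar\ell$, where $Z\ge0$ is independent of $\eta(\theta)$. By (11) and the inequalities of Dudley and Borell, $\mathbb P\{Z>z\}\le Ce^{-cz^2}$. Moreover, $\mathbb P\{\eta(\theta)^+>\bar\ell-z/\bar\ell\}\le C\Psi(\bar\ell)e^{2z}$ for all $z\ge0$. The second event in (12) forces $Z\ge\delta/r$. Integrating over $Z$ proves both bounds. By covering, the probability that $\eta$ exceeds $\bar\ell$ on a unit $\rho$-ball is at most $C\bar\ell^k\Psi(\bar\ell)$.

*Step 2: the level.* The function $I_n$ is continuous and strictly decreasing, and $I_n(C\sqrt L)\to0$ for large $C$. At a degenerate point $\theta_0$ the form $Q_{\theta_0}$ has a null vector. By Fatou's lemma,
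$$\liminf\nu\{g\le\varepsilon\}\ge\operatorname{vol}\{u:\sqrt\beta\,Q_{\theta_0}(u)<2\}=\infty .$$
Hence $I_n(\lambda)\to\infty$ for every fixed $\lambda$.

Take any sequence $\lambda_n$ with $I_n(\lambda_n)\to I\in(0,\infty)$. Then $\lambda_n\to\infty$ and $\lambda_n\le C\sqrt L$. Write $\ell(\theta)=\ell_n(\theta,\lambda_n)$, so that $\inf\ell\to\infty$ and $\ell\le CL$ on $\{g\le2\varepsilon L\}$. We shall prove that
$$\mathbb P\{\eta\le\ell\text{ on }R_n\}\to e^{-I}. \tag{13}$$

This implies (iii). Indeed, the set $\{g>\varepsilon L/2\}$ contributes $O(h^{-k}e^{-cL^2})$ to $I_n(\lambda_n)$. Since $\ell\le CL$ elsewhere, shifting $\lambda_n$ by $O(h^c)$ does not change $I$. Then (10), (13) and $\sigma_n=\sigma+O(h)$ give $\mathbb P\{-\mu_n/\varepsilon\le\lambda_n\}\to e^{-I}$. Uniformity in $\lambda$ follows by monotonicity, and divergence follows from $I_n(\lambda)\to\infty$.

Put $dm=\ell^k\Psi(\ell)\,d\nu$. Since $\Psi_k(\ell)\sim\ell^k\Psi(\ell)$,
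$$m(R_n)\le C,\qquad(2\pi)^{-k/2}\int_{R_n}\sqrt{\det\Lambda_\theta}\,dm\to I. \tag{14}$$

*Step 3: points where the barrier is steep.* Let $\varsigma=h|\nabla g|/\varepsilon$. This function is $C$-Lipschitz for $\rho$. Since $g\ge0$ has bounded second derivatives, $|\nabla g|^2\le Cg$ near $M$, and so $\varsigma\le C\sqrt\ell$. Let $g(\theta)\le2\varepsilon L$ and $\rho=\rho(\theta,\theta')\le1$. The Lipschitz bounds on $b_n$ and $\sigma$ give, uniformly as $n\to\infty$,
$$\ell(\theta')-\ell(\theta)=\frac{g(\theta')-g(\theta)}{\varepsilon\sigma(\theta)}+o(1)\rho,\qquad|\ell(\theta')-\ell(\theta)|\le C(\varsigma(\theta)+\rho+o(1))\rho. \tag{15}$$
Fix a small $\alpha>0$. If $\varsigma(\theta)>\alpha$, then for large $n$ a step of $\rho$-length $c\alpha$ against the gradient lowers $\ell$ by at least $c'\alpha^2$.

Cover $R_n$ by unit $\rho$-balls $O_j$, centered in $R_n$, whose triples have bounded overlap. Let $\ell_j$ be the minimum of $\ell$ on the closed double of $O_j$. By (15), $\ell\le\ell_j+C\ell_j^{-3/2}$ on a ball of radius $\ell_j^{-2}$ inside the triple. Hence
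$$\sum_j\ell_j^{-k}\Psi(\ell_j)\le CI_n(\lambda_n)\le C .$$
On $O_j\cap\{\varsigma>\alpha\}$ we have $\ell\ge\ell_j+c'\alpha^2$. Therefore both the $m$-measure of $R_n\cap\{\varsigma>\alpha\}$ and the probability that $\eta>\ell$ somewhere on this set are at most
$$C\sum_j\ell_j^k\Psi(\ell_j)e^{-c'\alpha^2\ell_j}\le C\max_j\ell_j^{2k}e^{-c'\alpha^2\ell_j}\to0 .$$
Both quantities still tend to zero if $\alpha=\alpha_n\to0$ slowly enough, and we may require $\alpha_n\inf\ell\to\infty$. Define
$$P_0=\{g\le\varepsilon L/2,\ \varsigma\le\alpha_n\},\qquad P=\{g\le\varepsilon L,\ \varsigma\le2\alpha_n\}.$$
Since $\sup|\eta|=O_{\mathbb P}(\sqrt L)$, we have shown that
$$m(R_n\setminus P_0)\to0,\qquad\mathbb P\{\eta>\ell\text{ somewhere on }R_n\setminus P_0\}\to0. \tag{16}$$
For fixed $r$ and large $n$, the ball of radius $r/\ell(\theta)$ about any $\theta\in P_0$ lies in $P$. By (15),
$$\ell(\theta)\,|\ell(\theta')-\ell(\theta)|\to0\quad\text{uniformly for }\theta\in P,\ \rho(\theta,\theta')\le r/\ell(\theta). \tag{17}$$

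*Step 4: sojourn volumes.* Fix $\delta\in[0,1]$. Let $\ell_\delta=\ell-\delta/\ell$ and $\Omega_\theta=\{\eta(\theta)>\ell_\delta(\theta)\}$, so that $\mathbb P(\Omega_\theta)=(e^\delta+o(1))\Psi(\ell(\theta))$. Define
$$J_\delta=\int_P\ell^k1_{\Omega_\theta}\,d\nu .$$
Given $\theta\in P$ and a large fixed $r$, split $J_\delta=J^1_\theta+J^2_\theta+J^3_\theta$. The first term is the integral over $\rho(\theta,\cdot)\le r/\ell(\theta)$. The third is the integral over points whose seeds are more than $(C_1+1)h$ from $a$. The second is the rest. Then $J^3_\theta$ is independent of $(\Omega_\theta,J^1_\theta)$. The first two regions have bounded $\nu$-measure, so $\mathbb E(J_\theta^1+J_\theta^2)\to0$ uniformly.

Consider $\theta'$ in the second region. Let $\bar\ell$ be the average of $\ell_\delta(\theta)$ and $\ell_\delta(\theta')$, and let $\ell_*=\min(\ell(\theta),\ell(\theta'))$. By (15), $\rho\ge r/(2\ell_*)\ge h^{1/2}$ for large $n$. Considering the sum $\eta(\theta)+\eta(\theta')$ gives
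$$\mathbb P(\Omega_\theta\cap\Omega_{\theta'})\le\Psi\big(\bar\ell/\sqrt{1-\Delta/4}\big)\le\Psi(\bar\ell)e^{-\bar\ell^2\Delta/8}.$$
The function $s^{2k}\Psi(s)$ is eventually decreasing. By (11),
$$\ell(\theta)^k\ell(\theta')^k\,\mathbb P(\Omega_\theta\cap\Omega_{\theta'})\le C\ell_*^{2k}\Psi(\ell_*)e^{-c\ell_*^2\min(\rho,1)^2}.$$
Integrate first over the point with the larger value of $\ell$, and then use (14). This gives
$$\int_P\ell^k\,\mathbb E[1_{\Omega_\theta}J^2_\theta]\,d\nu\le Ce^{-cr^2}+o(1). \tag{18}$$

Next let $\theta\in P_0$. Let $\theta_w\in R$ be the nearby point whose seed has coordinate $hw/\ell(\theta)$ in the chart at $a$. Conditionally on $\Omega_\theta$, the process $\ell(\theta)(\eta-\ell_\delta)(\theta_w)$, $|w|\le2r$, is asymptotically distributed as
$$\mathcal E+w^*\mathcal N-\tfrac12\Lambda_\theta(w,w). \tag{19}$$
Here $\mathcal E$ is standard exponential and $\mathcal N$ is an independent centered normal vector with covariance $\Lambda_\theta$.

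Indeed, the normalized overshoot at $\theta$ converges to $\mathcal E$. In the regression on $\eta(\theta)$ the coefficient is $1-\Delta/2$, which by (11) produces the quadratic term. The residual multiplied by $\ell(\theta)$ is independent of $\Omega_\theta$. By (11) it is tight and has the limiting covariance of $w^*\mathcal N$. The variation of the barrier vanishes by (17). This argument applies along any sequence of points of $P_0$, so the approximation is uniform.

The set on which (19) is positive is an ellipsoid. Its volume is
$$\mathcal V_\theta=\frac{\pi^{k/2}}{\Gamma(k/2+1)}\,\frac{(\chi^2_{k+2})^{k/2}}{\sqrt{\det\Lambda_\theta}},\qquad\text{so that}\qquad\mathbb E\,\mathcal V_\theta^{-1}=(2\pi)^{-k/2}\sqrt{\det\Lambda_\theta}. \tag{20}$$
Conditionally on $\Omega_\theta$, the variable $J^1_\theta$ is asymptotically distributed as the volume of the part of this ellipsoid in $\{|w|\le r\}$.

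Let $\Phi_n(z)=\mathbb Ee^{-zJ_\delta}$. Then
$$-\Phi_n'(z)=\int_P\ell^k\,\mathbb E[1_{\Omega_\theta}e^{-zJ_\delta}]\,d\nu .$$
Remove $J^2_\theta$ by (18), and factor out $\mathbb Ee^{-zJ^3_\theta}=\Phi_n(z)+o(1)$. Discard $P\setminus P_0$ by (16). Letting $n\to\infty$ and then $r\to\infty$, we obtain
$$-\Phi_n'(z)=\Phi_n(z)\,e^\delta\int_P\mathbb Ee^{-z\mathcal V_\theta}\,dm+o(1),$$
locally uniformly in $z\ge0$. Hence
$$\Phi_n(z)=\exp\Big(-e^\delta\int_P\mathbb E\frac{1-e^{-z\mathcal V_\theta}}{\mathcal V_\theta}\,dm\Big)+o(1).$$
By (14), (16) and (20),
$$\lim_{z\to\infty}\limsup_{n\to\infty}\big|\Phi_n(z)-\exp(-e^\delta I)\big|=0. \tag{21}$$

*Step 5: from sojourns to the maximum.* If $\eta\le\ell$ on $R_n$, then $J_0=0$. So (21) with $\delta=0$ gives the upper bound in (13).

For the lower bound fix $0<\delta,r\le1$. Suppose that $\eta(\theta_0)>\ell(\theta_0)$ for some $\theta_0\in P_0$. The ball of radius $r/(2\ell(\theta_0))$ about $\theta_0$ lies in $P$ and has $\ell^k\nu$-measure at least $2c_1r^k$. If also $J_\delta\le c_1r^k$, then $\eta\le\ell_\delta$ on a subset of this ball of measure at least $c_1r^k$.

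By (17), at every point $\theta$ of this subset the second event in (12) occurs, with $\bar\ell=\ell_{\delta/2}(\theta)$ and with $\delta/4$ in place of $\delta$. By Markov's inequality, (12) and (14), the probability that such a subset exists is at most $Cr^{-k}e^{-c\delta^2/r^2}$. Together with (16), this gives
$$\mathbb P\{\eta\le\ell\text{ on }R_n\}\ge\Phi_n(z)-e^{-zc_1r^k}-Cr^{-k}e^{-c\delta^2/r^2}-o(1).$$
Let $n\to\infty$, $z\to\infty$, $r\to0$ and $\delta\to0$, in this order. This proves (13), and hence (iii).

*Part (iv).* By (2) and compactness of $M$, $\nu(R_n)=h^{-\kappa+o(1)}$, and $\sigma\le\sigma_*+o(1)$ on $R_n$. In every small neighborhood of a point of $M$ where $\sigma=\sigma_*$, the set $\{g\le\varepsilon\}$ also has measure $h^{-\kappa+o(1)}$. Hence
$$I_n(s\sigma_*\sqrt{2L})=h^{s^2-\kappa+o(1)}\qquad\text{for every }s>0,$$
and so $\lambda_n\sim\sigma_*\sqrt{2\kappa L}$.

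Fix a small $\delta>0$. Points with $\ell_n(\theta,\lambda_n)>(1+\delta)\sqrt{2\kappa L}$ contribute $o(1)$ to $I_n(\lambda)$ when $\lambda=\lambda_n+O(1/\lambda_n)$. At all other points the inequality $\ell_n\ge(\lambda_n-C)/\sigma$ forces $\sigma=\sigma_*(1+O(\delta))$ and $\ell_n/\sigma=(1+O(\delta))\lambda_n/\sigma_*^2$. Increasing $\lambda_n$ by $s\sigma_*^2/\lambda_n$ therefore multiplies the integrand there by $e^{-s+O(\delta)}$. Thus $I_n(\lambda_n+s\sigma_*^2/\lambda_n)\to e^{-s}$, and (iv) follows from (iii). □

***Proof of Theorem 4.*** For small $\delta$, the flows of all fields in $\mathcal F_\delta$ are $C^1$-close to $x$. They satisfy (A5) with $\gamma/2$, and their bundles stay away from $\partial G$. The bounds of Theorem 2 are therefore uniform over $\mathcal F_\delta$. For $h=r_n$ we have $\varepsilon\sqrt L\asymp r_n^2$. Since $\varphi$ is locally Lipschitz, the upper bound follows.

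For the lower bound write $r=r_n$. By (2), the set $\{\theta\in R:g\le r^2/\log(1/r)\}$ has volume $r^{k-\kappa+o(1)}$. For any fixed $C$ and large $n$, it contains $N\ge r^{-\kappa/2}$ points $\theta_j=(t_j,a_j)$ whose seeds are $Cr$-separated. Let $\chi\ge0$ be smooth and compactly supported, with $\chi(0)>0$. For a small $\alpha>0$ put
$$f_j(s)=U(t_j,s,a_j)^*\varphi'(x(\theta_j)),\qquad w_j(y)=-\alpha r\int_0^{t_j}\chi\Big(\frac{x(s,a_j)-y}r\Big)f_j(s)\,ds .$$
By (A5), the $w_j$ have disjoint supports of volume $O(r^{d-1})$ if $C$ is large. Their derivatives of order $i\le2$ are $O(\alpha r^{2-i})$. Hence $v+w_j\in\mathcal F_\delta$ for small $\alpha$.

The $f_j$ are uniformly Lipschitz, and both $|f_j|$ and $t_j$ are bounded away from zero. Linearizing the flow of $v+w_j$ at $\theta_j$ gives
$$D(v+w_j)\le F(\theta_j)+\int_0^{t_j}f_j(s)^*w_j(x(s,a_j))\,ds+O(r^3)\le D(v)-c\alpha r^2$$
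for large $n$.

Let $\mathcal L_j$ be the likelihood ratio of the sample under $v+w_j$ with respect to $v$. Then
$$\mathbb E_v\mathcal L_i\mathcal L_j=\Big(\int_G\exp(w_i^*\Sigma^{-1}w_j)\,dy\Big)^n .$$
This equals 1 for $i\ne j$, and it is at most $\exp(C\alpha^2nr^{d+3})=n^{C\alpha^2}$ for $i=j$. The variance of $N^{-1}\sum_j\mathcal L_j$ is thus at most $n^{C\alpha^2}/N$, which tends to zero for small $\alpha$. Consequently, the total variation distance between $\mathbb P_v$ and the uniform mixture of the $\mathbb P_{v+w_j}$ tends to zero.

Given $\tilde D_n$, consider the test that rejects $v$ when $\tilde D_n<D(v)-c\alpha r^2/2$. Its two error probabilities sum to at least $1-o(1)$. Either error implies an estimation error greater than $c\alpha r^2/3$, and the lower bound follows. □

## References

[1] Arias-Castro, E. and Qiao, W. (2026). Confidence bands for the gradient lines of a density function. arXiv:2606.14087.

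[2] Berman, S. M. (1992). *Sojourns and Extremes of Stochastic Processes.* Wadsworth & Brooks/Cole, Pacific Grove.

[3] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

[4] Chang, X., Hu, Q. and Mostajeran, C. (2026). Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771.

[5] Koltchinskii, V. and Sakhanenko, L. (2009). Asymptotics of statistical estimators of integral curves. In *High Dimensional Probability V: The Luminy Volume. IMS Collections* **5** 326–337.

[6] Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: Nonparametric kernel estimation and hypotheses testing. *Ann. Statist.* **35** 1576–1607.

[7] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

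[8] Lepski, O. V. (1993). Estimation of the maximum of a nonparametric signal to within a constant. *Theory Probab. Appl.* **38** 152–158.

[9] Mammen, E., Marron, J. S. and Fisher, N. I. (1992). Some asymptotics for multimodality tests based on kernel density estimates. *Probab. Theory Related Fields* **91** 115–132.

[10] Oh, S. and Sakhanenko, L. (2026). Simultaneous inference for integral curves of noisy vector fields under geometric dependence. arXiv:2612.15854.

[11] Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* Amer. Math. Soc., Providence.

[12] Qiao, W. and Polonik, W. (2016). Theoretical analysis of nonparametric filament estimation. *Ann. Statist.* **44** 1269–1297.

[13] Qiao, W. and Polonik, W. (2015). Extrema of locally stationary Gaussian fields on growing manifolds. arXiv:1510.06833.

[14] Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

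[15] Sakhanenko, L. (2010). Lower bounds for accuracy of estimation in diffusion tensor imaging. *Theory Probab. Appl.* **54** 168–177.
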